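# Implicit bias of any algorithm at test time: bounding predictions via margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $n$ labelled points from an arbitrary distribution on a Euclidean ball of radius $R$, and suppose the sample is separable with maximum margin $\gamma_{\rm opt}$. A hyperplane with margin $(1-\eta)\gamma_{\rm opt}$ is known to lie within $O(\sqrt\eta)$ of the max-margin hyperplane. This estimate forces the two to predict alike only when $\eta R^2/\gamma_{\rm opt}^2$ is small. We prove that it suffices for this quantity to be small *compared with $n$*. With high probability, every such hyperplane has nearly the same normalized score, capped at the margin, as the max-margin one, outside a set of test points of probability $O(\kappa\log(e+1/\kappa))$, where $\kappa=\eta R^2/(\gamma_{\rm opt}^2n)$. This rate is optimal, including the logarithm. It remains informative when noisy labels are interpolated, a regime in which classical margin bounds are vacuous.

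The bound is a case of a general theorem for uniformly convex norms: one pays for the entropy of a small ball around the max-margin classifier, and nothing for the classifier itself. Upper and lower bounds on its test performance therefore transfer to any algorithm that nearly maximizes the margin. We also determine the worst-case error of approximate margin maximization. Finally, when $R^2/\gamma_{\rm opt}^2=O(n)$, we show that gradient descent with a constant stepsize reproduces the max-margin predictions, to any fixed accuracy, in polynomial time.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from an unknown distribution on $\mathbb R^m\times\{\pm1\}$ with $\|x\|\le R$. The norm is Euclidean throughout this section. Write $a_i:=y_ix_i$, and let $\mu$ be the law of $a=yx$. For a unit vector $w$, put

$$
\gamma(w):=\min_{i\in[n]}\langle a_i,w\rangle,\qquad \gamma_{\rm opt}:=\max_{\|w\|=1}\gamma(w),\qquad \operatorname{err}(w):=\mu\{a:\langle a,w\rangle\le0\}.
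$$

Our statements concern separable samples, those with $\gamma_{\rm opt}>0$. The distribution itself need not be separable, and its labels may be noisy. Let $w_{\rm opt}$ be the max-margin classifier, and set

$$
\eta(w):=1-\frac{\gamma(w)}{\gamma_{\rm opt}},\qquad K:=\frac{R^2}{\gamma_{\rm opt}^2}.
$$

We call $\eta(w)$ the *relative deficit* of $w$. Dohmatob (2020) proved that

$$
\|w-w_{\rm opt}\|\le2\sqrt{\eta(w)}.\tag{1}
$$

Thus the implicit bias of any algorithm can be read off its margin.

Implicit bias is studied in order to understand predictions on new data. For $\gamma(w)>0$, define the *score* $z_w(a):=\langle a,w\rangle/\gamma(w)$, normalized so that the smallest training score is $1$. Define the *capped score* $\bar z_w:=\min(1,z_w)$. We write $z_{\rm opt}$ and $\bar z_{\rm opt}$ when $w=w_{\rm opt}$. The *test bias* of $w$ at tolerance $s>0$ is

$$
\operatorname{bias}_s(w):=\mu\{a:\ |\bar z_w(a)-\bar z_{\rm opt}(a)|>s\}.
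$$

A parameter bound such as (1) gives $|z_w-z_{\rm opt}|=O(\sqrt{\eta K})$, which is useful only for $\eta\lesssim1/K$. Classical margin bounds control each classifier separately, and are useful only for $K\ll n$. But a linear model that interpolates labels with a constant noise rate has $K\gtrsim n$, since otherwise the margin bounds would put its error below the Bayes error. In that regime, neither tool says whether a classifier with $99.9\%$ of the optimal margin behaves like $w_{\rm opt}$.

### 1.1 Summary of main contributions

Let $\Lambda(t):=t\log(e+1/t)$, with $\Lambda(0)=0$. This function is increasing, and $\Lambda(ct)\le c\Lambda(t)$ for $c\ge1$.

- **The margin controls test predictions.** For every distribution, with probability at least $1-\delta$, all $w$ with $\eta(w)\le1/2$ satisfy
$$
\operatorname{bias}_s(w)\le C\,\Lambda\!\left(\frac{\eta(w)K}{s^2n}\right)+\frac{e\log(1/\delta)}{n},\tag{2}
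$$
where $C$ is universal (Theorem 2). The admissible deficit is $n$ times larger than the one given by (1). Theorem 3 shows that the first term cannot be improved.

- **The complexity of the max-margin classifier is free.** Inequality (2) follows from Theorem 1, which holds for uniformly convex norms of power type. It bounds the test bias by the entropy of a ball whose radius is the parameter bias bound. This is the type of bound one expects when the centre of the ball is fixed in advance. Here the centre depends on the sample and may have memorized all of it.

- **Consequences for any algorithm.** The worst-case error of a classifier with relative deficit $\eta$ has order $K/n+\Lambda(\eta K/n)$ (Corollary 1). For Laplace and similar kernels with arbitrary labels, a small deficit independent of $n$ suffices for a small test bias (Corollary 2). When $K=O(n)$, the max-margin predictions are reached by gradient descent in polynomial time. If also $m\ge n$, they can be reached in quasi-linear time (Corollary 3).

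### 1.2 Related works

Convergence of gradient descent to $w_{\rm opt}$ is due to Soudry et al. (2018). Faster methods for the margin appear in Ji and Telgarsky (2021), Ji et al. (2021) and Karmarkar et al. (2026). Like (1), our results can be applied to any such guarantee.

Uniform margin bounds give error $O(\Lambda(K/n))$ for all classifiers with margin comparable to $\gamma_{\rm opt}$, and this is tight (Grønlund et al., 2020; Larsen and Schalburg, 2025). For the exact maximizer, Hanneke and Kontorovich (2026) recently obtained the optimal $O(K/n)$. All these bounds need $K\ll n$.

For $K\gtrsim n$, the test error of $w_{\rm opt}$ is understood under structural assumptions on the features; see Montanari et al. (2019), Frei et al. (2023) and Hashimoto et al. (2025). For Gaussian features, Zhou et al. (2022) give sharp upper bounds that hold uniformly over predictors of small norm.

The work closest in aim is Glasgow et al. (2022). Responding to the failure of uniform convergence found by Nagarajan and Kolter (2019), they show that near-max-margin classifiers generalize in two explicit data models, one linear and one involving a two-layer network. Bounds for a specific model can be much smaller than (2). To our knowledge, no distribution-free comparison between approximate and exact margin maximizers was known in this regime. Comparing a learner with a surrogate is also the theme of Negrea et al. (2020), whose surrogates belong to classes of low complexity. Our reference classifier is subject to no such restriction.

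The work closest in method is Hanneke and Kontorovich (2026). We use their reduction from test probabilities to counting sets of deleted constraints. Step 2 of our Lemma 2 is related to their identity linking multipliers to the spread of the solutions. Their count is exponential in the squared norm of the solution. The new point here is a count that does not involve that norm.

## 2 Main results

### 2.1 Preliminaries on uniform convexity and entropy

From now on, classifiers belong to a separable real Banach space $V$. Features lie in a bounded subset $\mathcal X$ of the dual, and $R:=\sup_{x\in\mathcal X}\|x\|_*>0$. The definitions of Section 1 are unchanged.

**Definition 1 (Uniform convexity).** Let $p\ge2$, $\sigma\in(0,1]$ and $\Phi(v):=\|v\|^p$. The norm is *$(p,\sigma)$-uniformly convex* if, for all $v,v'\in V$ and $g\in\partial\Phi(v)$,

$$
\Phi(v')\ge\Phi(v)+\langle g,v'-v\rangle+\sigma\|v'-v\|^p.\tag{3}
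$$

We assume (3) unless stated otherwise. It implies that $V$ is reflexive. Hilbert norms satisfy it with $(p,\sigma)=(2,1)$. For $1<q<\infty$, the $\ell_q$ and Schatten-$q$ norms satisfy it with $p=\max(2,q)$ and $\sigma$ depending only on $q$ (Ball et al., 1994).

The following error bound is a standard consequence of Lagrange duality.

**Proposition 1 (Error bound with multipliers).** Let $I$ be finite, and suppose the constraints $\langle a_i,v\rangle\ge1$, $i\in I$, are feasible. Let $\hat v$ be their solution of least norm. There are $\alpha_i\ge0$, with $\alpha_i>0$ only if $\langle a_i,\hat v\rangle=1$, such that for every $v\in V$,

$$
\Phi(v)-\Phi(\hat v)\ge\sigma\|v-\hat v\|^p+\sum_{i\in I}\alpha_i\big(\langle a_i,v\rangle-1\big).\tag{4}
$$

*Proof.* The point $2\hat v$ is strictly feasible. Hence there are multipliers satisfying complementary slackness with $\sum_i\alpha_ia_i\in\partial\Phi(\hat v)$. Insert this subgradient in (3). ∎

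For the training sample, $\hat v=w_{\rm opt}/\gamma_{\rm opt}$. The vector $w/\gamma(w)$ is feasible, so the sum in (4) is nonnegative there. Therefore

$$
\left\|\frac{w}{\gamma(w)}-\frac{w_{\rm opt}}{\gamma_{\rm opt}}\right\|\le r(w):=\left(\frac{\gamma(w)^{-p}-\gamma_{\rm opt}^{-p}}{\sigma}\right)^{1/p}.\tag{5}
$$

In a Hilbert space, (5) is equivalent to $\|w-w_{\rm opt}\|^2\le2\eta(w)$, and so is a form of (1). In that case we also have

$$
r(w)^2\le6\,\eta(w)/\gamma_{\rm opt}^2\quad\text{whenever }\eta(w)\le1/2.\tag{6}
$$

Our proof uses both (5) and the sum that was discarded to obtain it.

**Definition 2 (Entropy).** For $\rho\ge0$, let $e^{H(\rho)}$ be the least integer $M$ with the following property. For any $x_1,\dots,x_{2n}\in\mathcal X$, the ball $\{\|u\|\le\rho\}$ can be partitioned into at most $M$ pieces such that $\max_i|\langle x_i,u-u'\rangle|\le1$ whenever $u,u'$ lie in the same piece. Set

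$$
\bar H(\rho):=\sum_{j\ge0}H(2^{-j/2}\rho).
$$

Both functions are nondecreasing. The sum has finitely many nonzero terms, since $H(\rho)=0$ for $\rho\le1/(2R)$. A power-law bound on $H$ gives the same bound on $\bar H$, up to a constant.

### 2.2 Statement of main results

The theorems are proved in Section 3 and the corollaries in Appendix A.

> **Theorem 1 (Test bias bounds from margin bounds).** Fix $s>0$, $\delta\in(0,1)$ and any distribution on $\mathcal X\times\{\pm1\}$. With probability at least $1-\delta$, every unit vector $w$ with $\gamma(w)>0$ satisfies
> $$
> \operatorname{bias}_s(w)\le\frac en\left(3\bar H\!\left(\frac{6\,r(w)}{s}\right)+\log\frac1\delta\right).
> $$

> **Theorem 2 (Dimension-free form).** On the same event, every such $w$ satisfies
> $$
> \operatorname{bias}_s(w)\le C\,\Lambda\!\left(\frac{R^p\big(\gamma(w)^{-p}-\gamma_{\rm opt}^{-p}\big)}{s^p\,n}\right)+\frac{e\log(1/\delta)}n,
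> $$
> with $C=12e\cdot24^p/\sigma^2$. In particular, (2) holds in every separable Hilbert space.

For $p=2$, this has the shape of a classical margin bound, with $R^2/\gamma(w)^2$ replaced by its *excess* over the smallest value attainable on the sample.

> **Theorem 3 (Optimality).** Let $n\ge2$ and $1\le k\le n$ be integers, and let $s\in(0,1]$ and $\gamma\in(0,1/2]$. There is a distribution on a Euclidean unit ball for which the following holds with probability at least $1/2$. We have $\gamma_{\rm opt}=\gamma$ and $\operatorname{err}(w_{\rm opt})=0$, and some unit vector $w$ with $\gamma(w)>0$ satisfies
> $$
> \gamma(w)^{-2}-\gamma_{\rm opt}^{-2}=16ks^2,\qquad \operatorname{bias}_s(w)=\tfrac1{256}\Lambda(k/n).
> $$
> If $s=1$, then also $\operatorname{err}(w)=\frac1{256}\Lambda(k/n)$.

Given $\eta\le1/2$ and $K=\gamma^{-2}$ with $\eta K\ge8s^2$, take $k=\min(n,\lfloor\eta K/(8s^2)\rfloor)$. Since $(1-\eta)^{-2}-1\ge2\eta$, the resulting $w$ has $\eta(w)\le\eta$. Hence, for fixed $s$, a relative deficit $\eta$ guarantees vanishing test bias for all distributions if and only if $\eta K/n\to0$.

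**Corollary 1 (Test error of any algorithm).**

(a) For $s\in(0,1)$ and $\gamma(w)>0$,
$$
\mu\{z_{\rm opt}\le-s\}-\operatorname{bias}_s(w)\ \le\ \operatorname{err}(w)\ \le\ \mu\{z_{\rm opt}\le s\}+\operatorname{bias}_s(w).
$$

(b) In a Hilbert space, with probability at least $1-\delta$, every $w$ with $\eta(w)\le1/2$ satisfies
$$
\operatorname{err}(w)\le C\left(\frac Kn+\Lambda\!\left(\frac{\eta(w)K}{n}\right)+\frac{\log(1/\delta)}n\right),
$$
where $C$ is universal.

Part (a) has leading constant one on both sides. It therefore transfers benign overfitting, and also its failure, provided $z_{\rm opt}$ has little mass near zero.

In part (b), the term $K/n$ is necessary for every learner (Ehrenfeucht et al., 1989). The second term is necessary by Theorem 3. In the range $\eta K\ge8$, $K\le n$, the optimal rate $K/n$ thus extends to all classifiers of relative deficit $\eta$ exactly when $\eta\log(n/K)=O(1)$.

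Theorem 1 can also be informative when $K$ is much larger than $n$.

**Corollary 2 (Sobolev and Laplace kernels).** Let $V$ be the Sobolev space $W^{\nu,2}(\mathbb R^m)$, with $m/2<\nu<m$, under any equivalent Hilbert norm. Let the features be evaluations at inputs that have a bounded density on $[0,1]^m$. The conditional law of the labels is arbitrary. With probability at least $1-\delta$, every $w$ with $\eta(w)\le1/2$ satisfies

$$
\operatorname{bias}_s(w)\le C\left(\frac{\eta(w)}{\delta s^2}\right)^{m/(2\nu)}+\frac{e\log(2/\delta)}n.
$$

Here $C$ depends only on the space and the density bound. The Laplace kernel in dimension $m\ge2$ is the case $\nu=(m+1)/2$.

**Corollary 3 (Time needed to predict like the max-margin classifier).** Let $V=\mathbb R^m$ be Euclidean and $R=1$. Fix $b>0$ and $\eta\in(0,1/2]$. On the event of Theorem 1, if the sample is separable with $K\le bn$, then

$$
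\operatorname{bias}_s(w)\le C\Lambda(\eta b/s^2)+e\log(1/\delta)/n
$$

for each of the following classifiers.

(a) The direction of the $t$-th iterate of gradient descent on $L(\theta)=\frac1n\sum_ie^{-\langle a_i,\theta\rangle}$, started at $0$ with stepsize $1$, for any $t\ge2bn(5n)^{1/\eta}$.

(b) The output of a randomized algorithm that runs in time $O(\eta^{-2}b\,n(n+m)\log n)$ and succeeds with probability at least $1/2$.

The condition $K\le bn$ holds, for any labels, if the Gram matrix has smallest eigenvalue at least $1/b$. When $K\asymp n$, using (5) in place of Theorem 2 in part (a) would require $\exp(\Omega(n\log n))$ steps. For $m\ge n$, part (b) is quasi-linear in the size of the data. This gives, at the level of predictions, the kind of algorithm that Dohmatob (2020) hoped for.

**Remark 1 (The cap is necessary).** Let $\mu$ be uniform on $e_0/4$ and $e_0/4+e_1/2$. Once both points are seen, $\hat v=4e_0$. The vector $4e_0+4se_1$ is feasible and has excess squared norm $16s^2$. It changes the uncapped score by $2s$ on half of the distribution, however large $n$ is.

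**Remark 2 (The result fails for $\ell_1$ and $\ell_\infty$).** Let $\mu$ be uniform on the $2n$ points $e_j\pm f_j$, where $e_1,f_1,\dots,e_n,f_n$ is the standard basis of $\mathbb R^{2n}$. Let $J_1$ and $J_2$ be the sets of $j$ for which exactly one, respectively both, of these points are seen. Consider

$$
v=\sum_{j\in J_1\cup J_2}e_j,\qquad v'=\sum_{j\in J_2}e_j+\sum_{j\in J_1}\pm f_j,
$$

where each sign is that of the point seen. Both vectors are feasible and have least $\ell_1$ norm. If $J_2\neq\emptyset$, both also have least $\ell_\infty$ norm. Yet they give scores $+1$ and $-1$ to the unseen point of every pair in $J_1$. The mass of these points tends in probability to $e^{-1/2}(1-e^{-1/2})>0.23$. In these geometries, even a zero deficit does not determine the predictions.

## 3 Proof of main results

We first reduce the test bias to a counting problem and then solve that problem. An entropy estimate then gives the dimension-free form.

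**Notations.** We write $S=(a_1,\dots,a_n)$ for the sample. Suppose that each sample $S$ is assigned a countable, possibly empty, family $\mathcal D(S)$ of sets of test points. The assignment is measurable and does not depend on the order of $S$. Given $n+q$ points, call a $q$-element set $B\subseteq[n+q]$ *exposed* if a single member of $\mathcal D((a_i)_{i\notin B})$ contains every $a_i$ with $i\in B$.

The next lemma is the ghost-sample argument, in the form used by Hanneke and Kontorovich (2026).

**Lemma 1.** If, almost surely, at most $M$ subsets of $n+q$ independent draws are exposed, then for every $\varepsilon>0$,

$$
\mathbb P\big(\exists D\in\mathcal D(S):\mu(D)>\varepsilon\big)\le M\left(\frac q{n\varepsilon}\right)^q.
$$

*Proof.* Condition on the first $n$ draws. If the event on the left occurs, the set of the last $q$ indices is exposed with conditional probability at least $\varepsilon^q$. By exchangeability, the unconditional probability that this set is exposed is at most $M/\binom{n+q}q\le M(q/n)^q$. ∎

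The main step is deterministic.

**Lemma 2 (Counting sets of disagreement).** Fix $r,s>0$ and $a_1,\dots,a_N\in\mathcal X\cup(-\mathcal X)$, with $N\le2n$. Let $\mathcal B$ be the family of sets $B\subseteq[N]$ with the following two properties.

1. The constraints $\langle a_i,v\rangle\ge1$, $i\notin B$, are feasible. Denote their least-norm solution by $v_B$.
2. Some solution $v_B+u_B$ of these constraints satisfies $\Phi(v_B+u_B)-\Phi(v_B)\le\sigma r^p$ and
$$
\big|\min(1,\langle a_i,v_B+u_B\rangle)-\min(1,\langle a_i,v_B\rangle)\big|>s\quad\text{for all }i\in B.\tag{7}
$$

Then $\log|\mathcal B|\le2\bar H(3r/s)$.

*Proof.* Write $|u|_\infty:=\max_{i\le N}|\langle a_i,u\rangle|$. Call the diameter of a set in this seminorm its *width*. By translation and scaling, Definition 2 gives the following fact.

$(*)$ A subset of a ball of radius $\rho$ can be partitioned into at most $e^{H(\rho/t)}$ pieces of width at most $t$.

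For each $B\in\mathcal B$, fix $u_B$ and fix multipliers $\alpha^B$ from Proposition 1, with $\alpha_i^B=0$ for $i\in B$. Whenever $\alpha_i^B>0$, we have $\langle a_i,v_B\rangle=1$ and hence $\langle a_i,u_B\rangle\ge0$. Applying (4) at $v_B+u_B$ gives

$$
\|u_B\|\le r,\qquad\sum_i\alpha_i^B\,|\langle a_i,u_B\rangle|\le\sigma r^p.\tag{8}
$$

*Step 1: within a class, the deleted points carry little multiplier mass.* By (8) and $(*)$, we can split $\mathcal B$ into at most $e^{H(2r/s)}$ classes such that $|u_B-u_{B'}|_\infty\le s/2$ within each class. Fix a class $\mathcal C$, and let $E:=\bigcup_{B\in\mathcal C}B$.

If $i\in E$, then (7) gives $|\langle a_i,u_{B'}\rangle|>s$ for some $B'\in\mathcal C$. Hence $|\langle a_i,u_B\rangle|>s/2$ for *every* $B\in\mathcal C$. By (8),

$$
\sum_{i\in E}\alpha_i^B\le\frac{2\sigma r^p}s\qquad\text{for all }B\in\mathcal C.\tag{9}
$$

*Step 2: an error bound within the class.* Take $B,B'\in\mathcal C$. Apply (4) for $B$ at $v_{B'}$ and for $B'$ at $v_B$, and add. The values of $\Phi$ cancel, leaving

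$$
2\sigma\|v_B-v_{B'}\|^p\le\sum_i\alpha_i^B\big(1-\langle a_i,v_{B'}\rangle\big)+\sum_i\alpha_i^{B'}\big(1-\langle a_i,v_B\rangle\big).
$$

An index $i\notin E$ is a constraint of both problems, so its terms are nonpositive. If $i\in E$ and $\alpha^B_i>0$, then

$$
1-\langle a_i,v_{B'}\rangle=\langle a_i,v_B-v_{B'}\rangle\le|v_B-v_{B'}|_\infty.
$$

The same holds with $B$ and $B'$ exchanged. Using (9), we obtain

$$
\|v_B-v_{B'}\|\le r\left(\frac{2\,|v_B-v_{B'}|_\infty}s\right)^{1/p}.\tag{10}
$$

*Step 3: repeated halving.* Let $t_j:=2^{j-1}s$ for $j\ge0$. Consider a subfamily of $\mathcal C$ whose vectors $v_B$ have width at most $t_{j+1}$. By (10), they lie in a ball of radius $2^{(j+1)/p}r\le2^{(j+1)/2}r$. Since

$$
\frac{2^{(j+1)/2}r}{t_j}\le2^{-j/2}\,\frac{3r}s,
$$

fact $(*)$ splits the subfamily into at most $\exp H(2^{-j/2}\,3r/s)$ parts whose vectors have width at most $t_j$.

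The class $\mathcal C$ is finite, so its vectors $v_B$ have width at most $t_J$ for some $J$. Apply the splitting for $j=J-1,\dots,0$. This partitions $\mathcal C$ into at most $e^{\bar H(3r/s)}$ parts, in each of which $|v_B-v_{B'}|_\infty\le s/2$.

*Step 4: each part contains at most one set.* Suppose $B\ne B'$ lie in the same part. Exchanging them if necessary, choose $i\in B\setminus B'$. Both $\langle a_i,v_{B'}\rangle$ and $\langle a_i,v_{B'}+u_{B'}\rangle$ are at least $1$. Therefore

$$
\langle a_i,v_B\rangle\ge1-s/2,\qquad\langle a_i,v_B+u_B\rangle\ge1-s.
$$

Both capped values in (7) then lie in $[1-s,1]$, which contradicts (7).

It follows that $\log|\mathcal B|\le H(2r/s)+\bar H(3r/s)\le2\bar H(3r/s)$. ∎

For Theorem 2 we also need an entropy estimate. Its proof, in Appendix A, follows the online-learning method of Zhang (2002).

**Lemma 3.** With $k:=(4\rho R)^p/\sigma>0$, we have $\bar H(\rho)\le4k\log(e+4en/k)$.

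**Proof of Theorem 1.** For $\ell\ge0$, let $r_\ell:=2^\ell s/R$. For $\ell\ge1$, set

$$
h_\ell:=\bar H(3r_\ell/s),\qquad q_\ell:=\lceil2h_\ell+\ell\log2+\log(1/\delta)\rceil.
$$

Let $\mathcal E_\ell$ be the event that some unit vector $w$ satisfies

$$
\gamma(w)>0,\qquad r(w)<r_\ell,\qquad\operatorname{bias}_s(w)>eq_\ell/n.
$$

On the open set $\{\gamma(w)>0\}$, the function $r$ is continuous, and $\operatorname{bias}_s$ is lower semicontinuous by Fatou's lemma. So $\mathcal E_\ell$ is unchanged if we restrict $w$ to a fixed countable dense subset $W$ of the unit sphere.

If $q_\ell>n$, the event is empty. Otherwise, let $\mathcal D(S)$ consist of the sets $\{|\bar z_w-\bar z_{\rm opt}|>s\}$, for $w\in W$ with $\gamma(w)>0$ and $r(w)<r_\ell$. Every exposed subset of $[n+q_\ell]$ belongs to the family of Lemma 2 with $r=r_\ell$, as one sees by taking $v_B+u_B=w/\gamma(w)$. Lemma 1 gives

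$$
\mathbb P(\mathcal E_\ell)\le e^{2h_\ell-q_\ell}\le\delta2^{-\ell}.
$$

Hence, with probability at least $1-\delta$, no $\mathcal E_\ell$ occurs. We work on this event.

A feature $x$ maps the ball of radius $\rho$ onto an interval of length $2\rho\|x\|_*$. Thus $H(\rho)\ge\log(2\rho R)$, and so $h_\ell\ge\log(6\cdot2^\ell)\ge1+\ell\log2$. It follows that $q_\ell\le3h_\ell+\log(1/\delta)$.

Now take $w$ with $\gamma(w)>0$. If $r(w)<r_0$, then (5) gives $|z_w-z_{\rm opt}|\le s$ almost surely, and $\operatorname{bias}_s(w)=0$. Otherwise choose $\ell\ge1$ with $r_{\ell-1}\le r(w)<r_\ell$. Then $\operatorname{bias}_s(w)\le eq_\ell/n$ and $h_\ell\le\bar H(6r(w)/s)$, which proves the claim. ∎

**Proof of Theorem 2.** Let $\kappa$ be the argument of $\Lambda$ in the statement. We may assume $\kappa>0$. Put $c:=24^p/\sigma^2\ge4e$. For $\rho=6r(w)/s$, the number $k$ in Lemma 3 equals $c\kappa n$. Therefore

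$$
\bar H(\rho)\le4c\kappa n\log\big(e+4e/(c\kappa)\big)\le4cn\Lambda(\kappa).
$$

Substitute this in Theorem 1. Inequality (2) then follows from (6). ∎

**Proof of Theorem 3.** We use a coupon-collector construction, as is usual for lower bounds on consistent learners. Put

$$
L:=\log(e+n/k),\qquad\pi:=\frac L{256n}\le\frac1{128},\qquad M:=\left\lfloor\frac1{2\pi}\right\rfloor\ge\frac{64n}L.
$$

All labels are $+1$. In $\mathbb R^{M+1}$, give mass $\pi$ to each point $\gamma e_0+e_j/2$, $j\in[M]$. Give the remaining mass, which is at least $1/2$, to $\gamma e_0$.

Let $U$ be the number of $j\in[M]$ whose point is unseen. We have $1-\pi\ge e^{-2\pi}$, $n/k\ge e^L/4$ and $e^{L/2}\ge L$. Hence

$$
\mathbb EU\ge\frac{64n}Le^{-L/128}\ge16k\,\frac{e^{L/2}}L\ge16k.
$$

The indicators counted by $U$ are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. Chebyshev's inequality gives $\mathbb P(U<k)\le4/\mathbb EU\le1/4$. The point $\gamma e_0$ is unseen with probability at most $2^{-n}\le1/4$.

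Outside these two events, $\hat v=e_0/\gamma$, and $z_{\rm opt}=1$ on the whole support. Choose a set $J$ of $k$ unseen indices, and let

$$
v:=\frac{e_0}\gamma-4s\sum_{j\in J}e_j,\qquad w:=\frac v{\|v\|}.
$$

Every training point satisfies $\langle a_i,v\rangle=1$, so $\gamma(w)^{-2}=\|v\|^2=\gamma^{-2}+16ks^2$. The score $z_w$ equals $1-2s$ on the points indexed by $J$, and equals $1$ on the rest of the support. The points indexed by $J$ have total mass $k\pi=\Lambda(k/n)/256$. ∎

## 4 Concluding remarks

For uniformly convex norms of power type, the training margin determines the capped test scores of a linear classifier, up to an error that is independent of the complexity of the max-margin solution. In the Euclidean case the governing quantity is $\eta K/n$, and the dependence on it is optimal. Optimization and statistics can therefore be treated separately even when noise is interpolated. One proves a margin rate for the algorithm, studies the test scores of $w_{\rm opt}$ once, and combines the two by Corollary 1(a).

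Our proof uses the fact that each example imposes one linear constraint, and we do not know the correct multiclass statement. Remark 2 rules out a direct analogue for $\ell_1$ and $\ell_\infty$ margins, and hence for networks whose weight norm induces an $\ell_1$ penalty. In those settings, more than the margin is needed to identify the predictions of an algorithm.

## Appendix A. Omitted technical proofs

**Proof of Lemma 3.** By rescaling, assume $R=1$. Fix $x_1,\dots,x_{2n}\in\mathcal X$. For $\theta\in V^*$, let $v_\theta$ maximize $\langle\theta,v\rangle-\Phi(v)$, and let $\Psi(\theta)$ be the maximum. Since $\theta\in\partial\Phi(v_\theta)$, inequality (3) gives

$$
\langle\theta,v\rangle-\Phi(v)\le\Psi(\theta)-\sigma\|v-v_\theta\|^p\qquad\text{for all }v.
$$

Let $\lambda:=\sigma4^{1-p}$. The expression $\lambda t-\sigma t^p$ is positive only for $t<1/4$, so it never exceeds $\lambda/4$ on $t\ge0$. Thus, whenever $\|g\|_*\le1$,

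$$
\Psi(\theta+\lambda g)\le\Psi(\theta)+\lambda\langle g,v_\theta\rangle+\lambda/4.
$$

Given $u$ with $\|u\|\le\rho$, start from $\theta=0$. While some $g\in\{\pm x_i\}$ satisfies $\langle g,u-v_\theta\rangle>1/2$, replace $\theta$ by $\theta+\lambda g$ for the first such $g$. The quantity $\Psi(\theta)-\langle\theta,u\rangle+\Phi(u)$ is nonnegative and is initially at most $\rho^p$. Each step decreases it by at least $\lambda/4=\sigma4^{-p}$. So the procedure stops after at most $k$ steps.

Group the vectors $u$ by their final $\theta$. Two vectors in one group satisfy $\max_i|\langle x_i,u-u'\rangle|\le1$. The final $\theta$ depends only on the multiset of chosen vectors, so there are at most $\binom{4n+\lfloor k\rfloor}{\lfloor k\rfloor}$ groups. The function $f(k):=k\log(e+4en/k)$ is increasing, and hence $H(\rho)\le f(k)$. Since $p\ge2$,

$$
\bar H(\rho)\le\sum_{j\ge0}f(2^{-j}k)\le\sum_{j\ge0}2^{-j}(1+j)f(k)=4f(k).\qquad∎
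$$

**Proof of Corollary 1.** (a) If $z_w\le0$ and $z_{\rm opt}>s$, the capped scores differ by more than $s$. The same holds if $z_w>0$ and $z_{\rm opt}\le-s$.

(b) Assume $R=1$. We use the uniform deletion-family bound of Hanneke and Kontorovich (2026), which states the following. Fix finitely many vectors in the unit ball of a Hilbert space. Consider the $q$-element index sets $B$ for which the unit-margin constraints outside $B$ have a least-norm solution $u$ such that $\|u\|^2\le k'$ and $u$ has nonpositive inner product with every vector indexed by $B$. There are at most $e^{8k'+2q}$ such sets.

For an integer $k\ge1$, let $\mathcal D(S)$ consist of the set $\{z_{\rm opt}\le1/2\}$ if $S$ is separable with $K\le k$, and be empty otherwise. Given $a_1,\dots,a_{n+q}$, define vectors in the unit ball of $V\oplus\mathbb R$ by

$$
a_0':=(0,1)/\sqrt5,\qquad a_i':=(2a_i,-1)/\sqrt5.
$$

Let $B\subseteq[n+q]$ be exposed. The least-norm solution of the new constraints outside $B$ is $\sqrt5\,(v_B,1)$. Its squared norm is at most $5(k+1)$. For $i\in B$, its inner product with $a_i'$ is $2\langle a_i,v_B\rangle-1\le0$. So at most $e^{40(k+1)+2q}$ sets are exposed.

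Apply Lemma 1 with $q=\lceil41(k+1)+\log(1/\delta)\rceil$ and $\varepsilon=e^3q/n$. The failure probability is at most $\delta e^{-k-1}$, and these probabilities sum to less than $\delta/2$. Take $k=\lceil K\rceil$ and recall that $K\ge1$. With probability at least $1-\delta/2$, a separable sample thus satisfies

$$
\mu\{z_{\rm opt}\le1/2\}\le C\big(K+\log(1/\delta)\big)/n.
$$

Combine this with part (a) and (2), taking $s=1/2$ and confidence parameter $\delta/2$. ∎

**Proof of Corollary 2.** The unit ball of $W^{\nu,2}$, restricted to the cube, can be covered by $\exp(C\varepsilon^{-m/\nu})$ sup-norm balls of radius $\varepsilon$ (Birman and Solomjak, 1967). Hence $\bar H(\rho)\le C\rho^{m/\nu}$.

Let $\xi_1,\dots,\xi_n$ be the inputs, and put $h_i:=\min(n^{-1/m},\min_{j\ne i}|\xi_i-\xi_j|)$, which is positive almost surely. Fix a smooth function $\psi$ supported in the open ball of radius $1/2$, with $\psi(0)=1$. The functions $\psi_i:=\psi((\cdot-\xi_i)/h_i)$ have disjoint supports. For $\ell=0$ and $\ell=m$, scaling therefore gives

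$$
\Big\|\sum_ic_i\psi_i\Big\|_{W^{\ell,2}}^2\le C\sum_ic_i^2h_i^{m-2\ell}\qquad\text{for all }c\in\mathbb R^n.
$$

Complex interpolation of weighted $\ell_2$ spaces and of Sobolev spaces (Bergh and Löfström, 1976) gives the same inequality for $\ell=\nu$. The function $\sum_iy_i\psi_i$ is feasible, so $\gamma_{\rm opt}^{-2}\le C\sum_ih_i^{m-2\nu}$.

The density bound gives $\mathbb P(h_i<tn^{-1/m})\le Ct^m$ for $t\le1$. Since $0<2\nu-m<m$, integration yields $\mathbb Eh_i^{m-2\nu}\le Cn^{2\nu/m-1}$. By Markov's inequality, $\gamma_{\rm opt}^{-2}\le Cn^{2\nu/m}/\delta$ with probability at least $1-\delta/2$. On this event, (6) gives

$$
\bar H\big(6r(w)/s\big)\le Cn\left(\frac{\eta(w)}{\delta s^2}\right)^{m/(2\nu)}.
$$

Apply Theorem 1 with confidence parameter $\delta/2$. ∎

**Proof of Corollary 3.** By (2), it suffices to show that each classifier has relative deficit at most $\eta$. Write $\gamma=\gamma_{\rm opt}$.

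(a) Margin estimates of this type are known (Ji and Telgarsky, 2021). We give a short proof with explicit constants. Let $F:=-\log L$, which is concave and $1$-smooth. Put

$$
F_t:=F(\theta_t),\qquad\lambda_t:=e^{-F_t},\qquad g_t:=\nabla F(\theta_t).
$$

Then $\theta_{t+1}=\theta_t+\lambda_tg_t$. Since $g_t$ is a convex combination of the $a_i$, we have $\gamma\le\|g_t\|\le1$. Starting from $F_0=0$, smoothness shows by induction that $\lambda_t\le1$ and

$$
d_t:=F_{t+1}-F_t\ge\lambda_t(1-\lambda_t/2)\gamma^2\ge\frac{\lambda_t\gamma^2}{1+\lambda_t}.
$$

Consequently $e^{F_{t+1}}\ge e^{F_t}(1+d_t)\ge e^{F_t}+\gamma^2/2$, and so $F_t\ge\log(1+t\gamma^2/2)$.

Concavity and $F(0)=0$ give $\langle\theta_t,g_t\rangle\le F_t$. Also $2F_t\lambda_t\le1$. Hence

$$
\gamma^2\big(\|\theta_{t+1}\|^2-\|\theta_t\|^2\big)\le\gamma^2\lambda_t(2F_t+\lambda_t)\le d_t(1+\lambda_t)(2F_t+\lambda_t)\le d_t(2F_t+3).
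$$

The last expression is at most $(F_{t+1}+\frac32)^2-(F_t+\frac32)^2$. Summing gives $\gamma\|\theta_t\|\le F_t+\frac32$. On the other hand, $\min_i\langle a_i,\theta_t\rangle\ge F_t-\log n$.

For the stated values of $t$, we have $F_t\ge\eta^{-1}\log(5n)$. Therefore

$$
\frac{\gamma(\theta_t/\|\theta_t\|)}{\gamma}\ge\frac{F_t-\log n}{F_t+3/2}\ge1-\frac{\log n+3/2}{F_t}\ge1-\eta.
$$

(b) For data in the unit ball, the sublinear perceptron of Clarkson et al. (2012) attains margin at least $\gamma-\varepsilon$ with probability at least $1/2$, in time $O(\varepsilon^{-2}(n+m)\log n)$. Take $\varepsilon=\eta/\sqrt{bn}\le\eta\gamma$. ∎
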